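\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{definition}{\medskip\noindent{\it Definition. }}{ $\triangleleft$\par\medskip}
\newenvironment{remark}{\medskip\noindent{\it Remark. }}{ $\triangleleft$\par\medskip}
\newenvironment{proof}{\medskip\noindent{\it Proof. }}{\hfill$\square$\par\medskip}

\begin{document}

\title{Ternary Output Feedback without Clocks:\\ The Number of Thresholds Needed\\ beyond Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stabilization of uncertain minimum-phase systems of relative degree $r\ge2$ by finite automata which have no clock and change state only when the output reaches a threshold. We assume a growth condition in the output derivatives, a high-frequency gain independent of these derivatives, and at least polynomial decay of the zero dynamics. Then a ternary automaton achieves semi-global practical stabilization for every $r$. With a fixed control amplitude, accuracy $\eps$ costs $O(\log(1/\eps))$ states, and only $O(\log\log(1/\eps))$ states if the perturbation vanishes linearly at the origin. For systems with constant gain and time-varying perturbations, both orders are optimal.
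\end{abstract}

\section{Introduction}

One of the simplest ways to control a system with limited information is to act only when a measured variable crosses one of finitely many levels. De Persis \cite{depersis} showed that nonlinear minimum-phase systems can be semi-globally practically stabilized in this way by a {\em ternary} controller. This is an automaton with three nodes, whose control amplitude does not depend on the size of the target set. If the relative degree $r$ is one, the automaton is driven by the output. If $r\ge2$, it is driven by a function of the output derivatives, or of the state of an analog filter.

Suppose that $r\ge 2$ and that the automaton may have more nodes, but is connected directly to the output, with no filter and no clock. It then knows the order in which the thresholds are crossed but not the times, so it cannot even form a difference quotient. Can it stabilize the system, and with how many nodes?

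An ordinary relay does not suffice, since it makes the origin unstable when $r\ge3$ \cite{anosov}. The closest earlier result is the sub-optimal algorithm of Bartolini, Ferrara and Usai \cite{bfu}, which treats $r=2$ by recording the extremal values of the output. We borrow the idea of reading such values. For arbitrary $r$, the switching logic of \cite{lt} uses thresholds on the output and on $r-1$ of its derivatives. The derivative-free designs known to us rely on a time scale inside the controller, in the form of sampling \cite{levant}, delays \cite{xu} or filters \cite{mt,sb}. Artstein's hybrid feedback \cite{artstein} uses timers. The relation between the size of a quantized controller and the contraction it achieves was studied by Fagnani and Zampieri \cite{fz}, for discrete-time state feedback.

In this paper we show that no clock is needed, for any $r$, for the class of systems described in Section \ref{sec.prel}. Its main restrictions are a growth condition in the output derivatives and a gain which does not depend on them. We also find the order of the least number of nodes. For instance, consider $y^{(r)}=bu+q(t)$, with $r\ge2$, state $\xi=(y,\dots,y^{(r-1)})$ and an unknown constant $b$ in a compact subset of $(0,\infty)$. Fix a ball of initial states and a sufficiently large control amplitude. The least number of nodes which guarantees that eventually $|\xi|\le\eps$ is as follows.
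\begin{center}
\begin{tabular}{c|ccc}
perturbation & $q=0$ & $|q(t)|\le L|\xi(t)|$ & $|q(t)|\le L$\\ \hline
nodes & $\Theta(1)$ & $\Theta(\log\log(1/\eps))$ & $\Theta(\log(1/\eps))$
\end{tabular}
\end{center}
The lower bounds hold for the number of distinct thresholds, however many nodes and control values are used. Thus under persistent perturbations one needs, in order, as many thresholds as in a logarithmic quantizer \cite{em}. Under vanishing perturbations exponentially fewer suffice, but no fixed number does.

Section \ref{sec.loops} constructs periodic motions with prescribed linearization. Section \ref{sec.fixed} uses them to obtain any contraction with a fixed number of nodes. The upper bounds are proven in Section \ref{sec.upper} and the lower bounds in Section \ref{sec.lower}. Section \ref{sec.appl} gives two applications.

\section{Preliminaries}\label{sec.prel}

We consider systems of the form
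\be\label{plant}
\begin{array}{rcl}
\dot z&=&f(z,y,\mu),\qquad y=\xi_1,\\
\dot\xi_i&=&\xi_{i+1},\qquad 1\le i\le r-1,\\
\dot\xi_r&=&q(t)+b(z,y,\mu)u,\qquad |q(t)|\le\bar q(z(t),\xi(t)),
\end{array}
\ee
where $r\ge2$ throughout. The unknown constant $\mu$ lies in a compact set $\mathcal P$, the functions $f$ and $b>0$ are $C^1$, and $\bar q\ge0$ is continuous. The perturbation $q$ is any measurable signal which obeys the bound. The variable $z$ may be absent. Two assumptions are used for the upper bounds.
\begin{itemize}
\item[(A1)] There is a $C^1$ function $V(z,\mu)$, positive definite and proper in $z$ uniformly in $\mu$, with $\frac{\partial V}{\partial z}f(z,0,\mu)<0$ for $z\ne0$. Near $z=0$, both $V$ and $-\frac{\partial V}{\partial z}f(z,0,\mu)$ are at least $c|z|^m$, for some $c>0$, $m\ge1$.
\item[(A2)] For each $\delta>0$ and each bounded set of values of $(z,y)$ there is $C_\delta$ such that $\bar q(z,\xi)\le C_\delta+\delta\sum_{i=2}^r|\xi_i|^{r/(i-1)}$ whenever $(z,y)$ is in that set.
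\end{itemize}

\begin{definition}
A {\em threshold automaton} has finitely many nodes $s$, each with a control value $u_s$ and an open interval $I_s\subseteq\R$. The finite endpoints of these intervals are the {\em thresholds}. To each finite endpoint of $I_s$ is attached an edge, leading to a node whose interval contains that endpoint. In node $s$ the control is $u_s$, and when $y$ reaches an endpoint of $I_s$ the corresponding edge is taken. The initial node is a piecewise constant function of $y(0)$, with $y(0)\in I_s$.

Given $R>0$, the automaton has {\em accuracy} $\eps$ if, for all $\mu$ and $q$, every solution with $|(z(0),\xi(0))|\le R$ exists for all $t\ge0$ and satisfies $|(z,\xi)|\le\eps$ for all large $t$.
\end{definition}

The ternary controller of \cite{depersis} is of this type. Between two transitions $y$ covers at least a fixed distance, so transitions cannot accumulate along a bounded solution. A {\em routine} is a part of an automaton, with one entry node and some free edges. It {\em stops} when it takes a free edge. When routines are joined, edges which are never taken are sent to an idle node with $I_s=\R$.

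We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\|x\|=\max_i|x_i|^{1/(r+1-i)}$ for $x\in\R^r$. The letters $c,C$ denote positive constants which may change from line to line. We use the Landau--Kolmogorov inequality in the following form: on any interval of length at least $\lambda$,
\be\label{lk}
|y|\le a\lambda^r,\quad |y^{(r)}|\le a\qquad\Longrightarrow\qquad |y^{(i)}|\le Ca\lambda^{r-i},\quad 0<i<r,
\ee
where $C$ depends only on $r$.

\section{Periodic motions of a chain of integrators}\label{sec.loops}

In this section and the next one the system is
\be\label{chain}
\dot x=Ax+e_ru+d(t),\qquad y=x_1,
\ee
where $Ax=(x_2,\dots,x_r,0)^T$ and $d(t)\in\R^r$ is measurable. Set $w=x_2$ and $E=e_re_1^T$.

An {\em arc} is a solution on $[0,T]$ with $d=0$ and piecewise constant $u$, such that $w\ne0$ at $0$, at $T$ and at the switching times. It is a {\em loop} at $p$ if $x(0)=x(T)=p$. The zeros of $w$ are its {\em turning points}. An arc is {\em regular} if these zeros are simple and $u\in\{-1,0,1\}$. Put $u=0$ outside $[0,T]$ and define
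\be\label{var}
X(0^-)=I,\qquad \dot X=AX,\qquad X(t^+)=\Big(I+\frac{u(t^+)-u(t^-)}{w(t)}E\Big)X(t^-),
\ee
the last rule applying at the jumps of $u$. We call $X(T^+)$ the {\em matrix} of the arc, and $e_1^TX(t)$ the {\em covector} of a turning point $t$.

A regular arc can be run by a routine. Choose times $0=t_0<\dots<t_n=T$ at which $w\ne0$, including all switching times. Choose them so that each $[t_j,t_{j+1}]$ contains at most one turning point, and $y\neq y(t_{j+1})$ on $[t_j,t_{j+1})$. Node $j$ applies the control of this piece until $y$ reaches the level $y(t_{j+1})$.

\begin{lemma}\label{l.run}
Start this routine at $x(0)+v$, with $v_1=0$, $|d|\le\nu$ and $|v|+\nu$ small. It stops in bounded time, stays within $O(|v|+\nu)$ of the arc, and ends within $O(|v|+\nu)$ of $x(T)$. Shifting an intermediate threshold by a small $\sigma$ moves the final state by $O(|\sigma|+\nu)$. Near a turning point with covector $\ell$, the extremal value of $y$ differs from the nominal one by $\ell v+O(|v|^2+\nu)$. For a loop at $p=\alpha e_2$, the final state is
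\[
p+(I-e_1e_1^T)X(T^+)v+O(|v|^2+\nu).
\]
\end{lemma}

\begin{proof}
Each node ends with a transversal crossing, and each extremum is nondegenerate. So for $d=0$ the crossing times, the crossing states and the extremal values are smooth functions of $v$ and of the thresholds, and $d$ changes them by $O(\nu)$. A variation $\delta x$ advances a crossing by $\delta x_1/w$, hence (\ref{var}) is the variational equation. At the final crossing the variation is projected on $\{x_1=0\}$ along $\dot x(T^+)=\alpha e_1$.
\end{proof}

We need a way to make inputs ternary. By the bang-bang principle, a transfer of (\ref{chain}) with $d=0$ and $|u|\le1$ can be made in the same time with $u=\pm1$ and finitely many switchings \cite[Ch.~VII]{kn}. Apply this on each cell of a fine partition of a compact interval on which $w\ne0$. We call the operation {\em bang-bang replacement}. It does not change the state at the ends of the interval. As the mesh tends to zero, the inputs converge weakly$^*$ and the states uniformly.

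If $r\ge3$, the matrices converge too. Indeed, $Z=(I-\frac uwE)X$ has no jumps, it equals $X$ where $u=0$, and, since $E^2=EAE=0$,
\be\label{gauge}
\dot Z=\Big[A+u\Big(\frac{AE-EA}{x_2}+\frac{x_3}{x_2^2}E\Big)\Big]Z .
\ee
This equation is affine in $u$, so its solutions pass to weak$^*$ limits.

\begin{lemma}\label{l.join}
Any two states with $x_2\ne0$ are joined by a regular arc.
\end{lemma}

\begin{proof}
Use $u=0$ on a short initial and a short final interval. The chain is controllable with bounded inputs, so the middle part can be filled with $u=\pm1$. On the middle part add a small constant to $w$, and its integral to $y$. For all but finitely many constants, the zeros of $w$ are simple and avoid the switching times. Reconnect the ends by small piecewise constant inputs on the two short intervals, and apply bang-bang replacement there.
\end{proof}

We now find which matrices can occur. A {\em word} is a finite sequence of {\em flows} $e^{tA}$, $t>0$, and {\em kicks} $I+sE$, $s\in\R$. Let $S$ be the semigroup of the products of words. For odd $r$ let $G=SL_r(\R)$. For even $r$ let $G$ be the symplectic group of the form
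\[
\omega(x,x')=x^TJx'=\sum_{i=1}^r(-1)^{i-1}x_ix'_{r+1-i}.
\]
In the even case $\omega(Ax,x')=-\omega(x,Ax')$ and $Ex=\omega(x,e_r)e_r$. Hence $S\subseteq G$ in both cases.

The elements of $S$ are transition matrices under impulsive time-varying output gains (cf.\ \cite{brockett}). The idea of deducing $S=G$ from transitivity comes from the theory of Lie semigroups \cite{smt}. We give a direct proof.

\begin{lemma}\label{l.group}
If $r\ge3$, then $S=G$.
\end{lemma}

\begin{proof}
{\em Step 1: $S$ is transitive on $\R^r\setminus\{0\}$.} Given $a,a'\ne0$, choose $0<t_0<\dots<t_r<1$ with $e_1^Te^{t_0A}a\ne0$ and $e_1^Te^{(t_r-1)A}a'\ne0$. Consider the splines
\[
\psi(t)=e_1^Te^{tA}a+\sum_{j=0}^r\kappa_j\frac{(t-t_j)_+^{r-1}}{(r-1)!}
\quad\text{with}\quad(\psi,\dots,\psi^{(r-1)})^T(1)=a'.
\]
They form a line, whose direction is the B-spline with these knots, which is positive on $(t_0,t_r)$. So one of them is nonzero at every knot. Flowing for unit time, with kicks $s_j=\kappa_j/\psi(t_j)$ at the knots, takes $a$ to $a'$. Locally this word can be chosen to depend continuously on $a'$.

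{\em Step 2.} For $a\ne0$ let
\[
\mathcal C_a={\rm span}\{e_1^TX:\ X\in S,\ Xa=e_r\}.
\]
This is a nonzero space of rows which annihilate $a$. For $Y\in S$ we have $\mathcal C_{Ya}Y\subseteq\mathcal C_a$. By Step 1 all these spaces have the same dimension, so $\mathcal C_{Ya}Y=\mathcal C_a$, and $\mathcal C_a$ depends continuously on $a$. For even $r$, $Xa=e_r$ implies $e_1^TX=\omega(\cdot,a)$, so $\mathcal C_a=\R\,\omega(\cdot,a)$. For odd $r$, the spaces $\mathcal C_a$ form a nonzero subbundle of the cotangent bundle of an even-dimensional sphere. That bundle has no nonzero proper subbundle \cite[\S27]{steenrod}, so $\mathcal C_a$ is the whole annihilator of $a$.

{\em Step 3.} Let $U_a=\{I+a\ell:\ell\in\mathcal C_a\}$. We claim that $MU_a\subseteq S$ for some $M\in S$. Take $M\in S$ and a subspace $\mathcal C'\subseteq\mathcal C_a$ of the largest possible dimension such that $M(I+a\ell)\in S$ for all $\ell\in\mathcal C'$. Suppose $\mathcal C'\ne\mathcal C_a=\mathcal C_{Ma}M$. Then there is $X\in S$ with $XMa=e_r$ and $\ell'=e_1^TXM\notin\mathcal C'$. For all $s\in\R$ and $\ell\in\mathcal C'$,
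\[
XM\big(I+a(\ell+s\ell')\big)=(I+sE)XM(I+a\ell)\in S,
\]
which contradicts maximality.

{\em Step 4.} Since $U_{Ma}M=MU_a$ for $M\in S$, Step 3 and induction give, for any $a_1,\dots,a_n\neq0$, an $M\in S$ with $MU_{a_n}\cdots U_{a_1}\subseteq S$. By Gaussian elimination, each element of $G$ is a product of a bounded number of elements of the standard root subgroups. For odd $r$ these elements are $I+se_ie_j^T\in U_{e_i}$, $i\ne j$. For even $r$ they lie in $U_{e_i}$ or in $U_{e_i+e_j}U_{e_i-e_j}$. Thus $U_{a_n}\cdots U_{a_1}=G$ for a suitable list, and $G=MG\subseteq S$.
\end{proof}

\begin{lemma}\label{l.loop}
Let $r\ge3$, let $Y\in G$ satisfy $Ye_1=-e_1$, and let $\ell\notin\R e_r^T$ be a row with $\ell e_1=0$. For each $\delta>0$ and all sufficiently small $\alpha>0$ there is a regular loop at $\alpha e_2$ whose matrix is within $\delta$ of $Y^2$, and which has a turning point with covector within $\delta$ of $\ell$.
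\end{lemma}

\begin{proof}
A word with partial products $X(t)$ defines a solution of (\ref{chain}), with $d=0$, by $x(0)=\alpha e_2$ and $\dot x=\alpha X(t)e_1$. The input $u=\alpha e_r^TXe_1$ is piecewise constant, and a kick changes it by $sw$. So $X$ obeys (\ref{var}) if $w\ne0$ at the kicks. In Steps 1--3, $x$ and $u$ are proportional to $\alpha$ and the matrices do not depend on $\alpha$.

{\em Step 1: a closed solution.} There is $g\in G$ with $e_1^Tg=\ell$ and $e_2^Tge_1\ne0$. This is clear for odd $r$. For even $r$, the row $\ell J$ is not a multiple of $e_1^T$, so some row $\ell'$ has $\ell J\ell'^T=0$ and $\ell'e_1\ne0$. By Witt's theorem, $\ell$ and $\ell'$ are the first two rows of a symplectic matrix.

By Lemma \ref{l.group}, we can take a word for $e^{-A}g$, then the flow $e^{2A}$, then a word for $Yg^{-1}e^{-A}$. The product is $Y$, and in the middle of the flow $w$ has a simple zero with covector $\ell$. Run this word twice. In the second run $\dot x$ is the opposite of what it was in the first, so the solution returns to $\alpha e_2$. Fix a final time interval on which $w>\alpha/2$.

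Now perturb the kicks and the flow times slightly, in order. After a kick $s$ made where $w\ne0$, the next polynomial piece of $w$ has only simple zeros, except for finitely many $s$. Its duration can then be chosen so that $w\ne0$ at its end. Thus all turning points become simple and avoid the kicks, and the marked one persists.

{\em Step 2: making $u=0$ near the turning points.} Treat them from left to right. Shift time so that the current one is at $t=0$. Insert kicks $s,-3s,2s$ at the times $-\tau,\tau,2\tau$, where $s=-u(0)/w(-\tau)=O(1/\tau)$. The first kick makes $u=0$ on $(-\tau,\tau)$. Since $w=O(\tau)$ at the kicks, $u$ stays bounded. Hence on $[-\tau,2\tau]$ the function $\dot w$ changes by $O(\tau)$ and $w$ by $O(\tau^2)$. The turning point remains simple, is the only one in this interval, and lies in $(-\tau,\tau)$. Its covector changes by $O(\tau^2+|s|\tau^{r-1})=O(\tau)$.

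After the third kick, $e^{tA}X(0)$ is replaced by $e^{tA}\Pi X(0)$, where
\[
\Pi=(I+2sE_{2\tau})(I-3sE_\tau)(I+sE_{-\tau}),\qquad E_t=e^{-tA}Ee^{tA}.
\]
The part of $\Pi$ linear in $s$ is $O(|s|\tau^2)$, because the first two Taylor terms cancel. Since $E_tE_{t'}=\frac{(t-t')^{r-1}}{(r-1)!}e^{-tA}Ee^{t'A}$, the cubic part is $O(|s|^3\tau^{2r-2})$ and the quadratic part is
\[
\frac{s^2\tau^{r-1}}{(r-1)!}\big(2\cdot3^{r-1}-3\cdot2^{r-1}-6\big)E+O(s^2\tau^r).
\]
The bracket vanishes for $r=3$. So $\Pi=I+O(\tau)$ for all $r\ge3$. For small $\tau$ the later turning points remain simple and avoid the kicks, and we proceed to the next one.

{\em Step 3: closing the loop.} The final values of $x/\alpha$ and $Z$ are now as close as we wish to $e_2$ and $Y^2$. By controllability, a correspondingly small piecewise constant addition to $u$, on the final interval fixed in Step 1, makes the final state exactly $\alpha e_2$. By (\ref{gauge}) the final value of $Z$, which is the matrix of the loop, stays close to $Y^2$.

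{\em Step 4.} For small $\alpha$ we have $|u|\le1$. Apply bang-bang replacement outside small neighborhoods of the turning points.
\end{proof}

\section{Arbitrary contraction with a fixed number of nodes}\label{sec.fixed}

The next routine first locks the state onto a periodic motion, and then follows a fixed arc to the origin. A threshold placed at a nominal extremal value reveals the sign of a linear function of the error, however small the error is. This is why the size of the routine does not depend on the precision required.

\begin{proposition}\label{p.routine}
There are $N_0$, $C_0\ge2$ and $c_0>0$, depending only on $r$, with the following property. For each $\theta\in(0,1]$ there is a routine for (\ref{chain}), with values in $\{-1,0,1\}$ and at most $N_0$ nodes, such that if $\|x(0)\|\le1$ and $|d|\le c_0$, then:
\begin{itemize}
\item[(a)] $\|x\|\le C_0$ while the routine runs;
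\item[(b)] if $|d|\le c_0\theta^r$ from some time on, it stops;
\item[(c)] if $|d|\le c_0\theta^r$ from the start, it stops within time $C_0\theta^{-r}$, with $\|x\|\le\theta$.
\end{itemize}
\end{proposition}

\begin{proof}
The dilation $x_i\mapsto\rho^{r+1-i}x_i$, $t\mapsto\rho t$ preserves (\ref{chain}), up to constant factors in $d$. So it suffices to go from $\|x\|\le\rho$ to $\|x\|\le\theta\rho$ for one $\rho>0$. The routine has a parameter $\sigma\in(0,\sigma_0]$ and works in rounds, which start and end near $p=\alpha e_2$ on the plane $y=0$. We write $\nu$ for a bound on $|d|$.

{\em Coordinates.} For odd $r$, put $v=v'=(x_2-\alpha,x_3,\dots,x_r)$ and $h=0$. For even $r$, let $H(x)=\frac12\omega(Ax,x)$. On bounded sets
\be\label{energy}
\dot H=u\dot y+O(\nu).
\ee
Put $h=(H(x)-H(p))/\alpha$, $v'=(x_2-\alpha,x_3,\dots,x_{r-1})$ and $v=(v',h)$, where $v'$ is absent if $r=2$. In all cases $v$ agrees with $x-p$ to first order, so Lemma \ref{l.run} applies in these coordinates. For even $r$, the integral of $u\dot y$ along a chain of nodes is determined by the thresholds. Hence the routine of a loop changes $h$ only by $O(\nu)$.

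{\em The measuring loop.} Let $\delta=10^{-4}$ and let $\{\ell_j\}$ be a finite $\delta$-net of the unit rows of length $r-1$. There is a regular loop at $p$ whose linearized return map is within $\delta$ of the identity, and whose extremal values deviate from the nominal ones by amounts $m_j$ with
\be\label{meas}
|m_j-\ell_jv|\le\delta|v|+C(|v|^2+\nu).
\ee
For $r\ge3$, choose the net to avoid the last coordinate axis, and concatenate one loop from Lemma \ref{l.loop} for each $j$, with a sufficiently small tolerance. Use $Y=-I$ for even $r$ and $Y={\rm diag}(-1,-1,1,\dots,1)$ for odd $r$. For $r=2$, take any loop from Lemma \ref{l.join}. Its return map is the identity by (\ref{energy}). It has a turning point, whose covector is a nonzero multiple of $e_2^T$, and the $m_j$ are suitable multiples of the deviation there.

Fix a small $\rho_0$. If $|v|\le\rho_0$, then (\ref{meas}) gives
\be\label{size}
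\tfrac12|v|-C\nu\le\max_j|m_j|\le2|v|+C\nu .
\ee
Let $\beta_j=\pm1$ satisfy $\beta_jm_j\ge0$. Call a unit vector $a$ {\em consistent} with these signs if $\beta_j\ell_ja\ge-3\delta$ for all $j$. Two consistent vectors $a,\tilde a$ satisfy $|a-\tilde a|\le8\delta$. Otherwise an $\ell_j$ within $\delta$ of the direction of $a-\tilde a$ would have $\ell_ja>3\delta$ and $\ell_j\tilde a<-3\delta$. For each string of signs fix a consistent $a$, or any unit vector if there is none. By (\ref{meas}), $v/|v|$ is consistent when $C\nu\le|v|\le\rho_0$, so
\be\label{dir}
\big|v-|v|a\big|\le8\delta|v|\qquad\text{if } C\nu\le|v|\le\rho_0 .
\ee

{\em The correcting loops.} Let $a'$ be the $v'$-part of $a$. Let $g$ multiply $a'$ by $1/10$, multiply one direction orthogonal to $a'$ by $10$, and fix the orthogonal complement of these two. For even $r$ take the second direction to be $Ja'$, so that $g$ is symplectic, and let $g=I$ if $a'=0$. Apply Lemma \ref{l.loop} with $Y=-{\rm diag}(1,g^{1/2},1)$ for even $r$, and with $Y={\rm diag}(-1,g^{1/2}Q)$ for odd $r$, where $Q$ is the orthogonal reflection which reverses $a'$. We get a loop whose linearized return map is within $\delta$ of $(v',h)\mapsto(gv',h)$. For $r=2$ take any regular loop at $p$. Only finitely many loops are needed, so one $\alpha$ serves for all.

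For even $r$, we also shift by $O(\sigma)$ one intermediate threshold of this loop at which $u$ jumps. By (\ref{energy}) we can choose the shift to add $-\sigma\beta$ to $h$, where $\beta=\pm1$ is the sign of the $h$-part of $a$ (either sign if that part is zero).

{\em A round} is the measuring loop followed by the correcting loop selected by the signs. If $|v|\le\rho_0$ at its start, then at its end
\be\label{round}
|v'^+|\le\tfrac18|v|+C(\nu+\sigma),\qquad h^+=h-\sigma\beta+O(\nu)\quad(r\text{ even}).
\ee
For $|v|\ge C\nu$ the first inequality follows from Lemma \ref{l.run} and (\ref{dir}), since $\frac1{10}+92\delta<\frac18$ and $\rho_0$ is small. For $|v|\le C\nu$ it follows from Lemma \ref{l.run} alone.

Let $P=\max\{|h|,2|v'|\}$, so that $P/2\le|v|\le3P/2$. We claim that
\be\label{decr}
P^+\le\max\{P-\sigma/2,\ C_1\sigma\}\qquad\text{if }\nu\le c\sigma .
\ee
By (\ref{round}) it is enough to consider $P\ge C\sigma$ with $C$ large. Then $2|v'^+|\le\frac38P+O(\sigma)\le P-\sigma/2$. If $|h|<P/2$, then $|h^+|\le P/2+2\sigma\le P-\sigma/2$. If $|h|\ge P/2$, then $|h|\ge|v|/3$, so $\beta={\rm sgn}\,h$ by (\ref{dir}), and $|h^+|\le|h|-\sigma/2$. This proves (\ref{decr}).

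{\em The routine.} Let $p^+$ be the state of the solution $y=t^r/r!$ at $t=1$, and $p^-$ that of $y=(-t)^r/r!$ at $t=-1$.
\begin{enumerate}
\item Apply $u=1$ until $y=1/r!$. Then run a regular arc from $p^+$ to $p$.
\item Repeat rounds. If a measuring loop finds $\max|m_j|<C_2\sigma$ or $\max|m_j|>\rho_1$, complete that loop and go to 3. Ties may be decided either way.
\item Run a regular arc from $p$ to $p^-$. Then apply $u=(-1)^r$ until $y$ leaves $(C_3\sigma,1)$, and stop.
\end{enumerate}
Each $m_j$ is compared with the five numbers $0,\pm C_2\sigma,\pm\rho_1$. To do so, split the node which contains the turning point into copies with the same control, passing from one to the next as the five levels are reached. The outcomes are remembered until the end of the round by duplicating later nodes. The number of nodes is therefore independent of $\sigma$. Choose $C_2$ so that $P\le C_1\sigma$ and $\nu\le c\sigma$ imply $\max|m_j|<C_2\sigma$. Then choose $\rho_1\ll\rho_0$, and then $\rho$, $\sigma_0$ and the a priori bound on $|d|$ much smaller than $\rho_1$.

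The first round starts with $|v|\le C(\rho+\nu)$. By (\ref{size}), a round is completed only if $|v|\le2\rho_1+C\nu$, and then $|v^+|\le\rho_0$. So all rounds start with $|v|\le\rho_0$. The last node is left in bounded time, because $y$ stays close to $(-t)^r/r!$. This proves (a). If $\nu\le c\sigma$ from some time on, (\ref{decr}) ends the repetition after at most $C/\sigma$ further rounds. This proves (b).

If $\nu\le c\sigma$ from the start, (\ref{decr}) keeps $\max|m_j|<\rho_1$. So the repetition ends with $|v|\le C\sigma$. In the last node the state is then within $C\sigma$ of that of $y=(-t)^r/r!$ for $-1\le t\le0$. Take $C_3$ larger than this $C$, and decrease $\sigma_0$ so that $C_3\sigma_0$ is small. The routine stops at a time $t\le0$ with $|t|^r\le C\sigma$, where $\|x\|\le C\sigma^{1/r}$. Taking $\sigma$ to be a small multiple of $\theta^r$ proves (c).
\end{proof}

\section{Stabilization by ternary output feedback}\label{sec.upper}

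\begin{proposition}\label{p.upper}
Let (\ref{plant}) satisfy (A1) and (A2). For each $R>0$ there is $k^\ast$ such that, for each $\bar k\ge k^\ast$ and each $\eps\in(0,1/10)$, a threshold automaton with values in $\{-\bar k,0,\bar k\}$ has accuracy $\eps$. Its number of nodes is at most
\begin{itemize}
\item[(i)] $C\log(1/\eps)$ in general;
\item[(ii)] $C\log\log(1/\eps)$, if $\bar q(z,\xi)\le L|(z,\xi)|$ near the origin for some $L$;
\item[(iii)] $C$, if $\bar q=0$ and $b$ depends only on $\mu$.
\end{itemize}
Here $C$ depends on the system, $R$ and $\bar k$, but not on $\eps$.
\end{proposition}

\begin{proof}
Let $\bar V$ bound $V$ for $|z|\le R$, and let $\Omega=\{(z,y,\mu):V\le\bar V+1,\ |y|\le R+1\}$. On this compact set $0<b_0\le b\le\bar b$, and (A1) gives
\be\label{zero}
c|z|^m\le V\le C|z|,\qquad\dot V\le-cV^m+C|y| .
\ee

{\em Step 1: scaling.} Let $\bar k\ge1$ and $\gamma=(\bar kb(z,y,\mu))^{1/r}$. For a center $\bar y$ and a scale $\lambda\le1$, put
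\[
x_1=\frac{y-\bar y}{\lambda^r},\qquad x_i=\frac{\xi_i}{\gamma^{i-1}\lambda^{r+1-i}}\quad(i\ge2),\qquad\frac{d\tau}{dt}=\frac\gamma\lambda .
\]
The quantity $W_{\bar y}=\lambda\|x\|$ does not depend on $\lambda$. We write $W=W_0$. The change of time is unknown, but it has no effect on a threshold automaton. In the time $\tau$, the vector $x$ solves (\ref{chain}) with input $u/\bar k$ and
\[
d=\frac q{\bar kb}e_r-\frac\lambda{rb}\Big(\frac1\gamma\frac{\partial b}{\partial z}f+\frac{\partial b}{\partial y}\lambda^{r-1}x_2\Big)\sum_{i=2}^r(i-1)x_ie_i .
\]
Suppose that $(z,y,\mu)\in\Omega$ and $W_{\bar y}\le1$. Then $|\xi_i|^{r/(i-1)}\le\bar k\bar b$ for $i\ge2$, so (A2) gives $\bar q/(\bar kb_0)\le\chi(\bar k)$, where $\chi(\bar k)\to0$ as $\bar k\to\infty$. If also $\|x\|\le C_0+1$, then
\be\label{noise}
|d|\le D\lambda+\frac{\bar q}{\bar kb_0}\le D\lambda+\chi(\bar k),
\ee
with $D$ independent of $\bar k$, $\lambda$ and $\bar y$. We use these estimates up to the first time at which their hypotheses fail. The bounds obtained below hold with a margin, so there is no such time.

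Let $\mathcal R(\bar y,\lambda,\theta)$ be the routine of Proposition \ref{p.routine}, with its controls multiplied by $\bar k$ and each threshold $\eta$ replaced by $\bar y+\lambda^r\eta$. If $|d|\le c_0\theta^r$, it takes $W_{\bar y}\le\lambda$ to $W_{\bar y}\le\theta\lambda$.

{\em Step 2: a test.} While $z$ is still large, a routine with small $\theta$ may miss its target, and the automaton must detect this. The test $\mathcal T(\lambda)$ has $r$ nodes. They alternate between applying $\bar k$ until $y=2\lambda^r$ and applying $-\bar k$ until $y=-2\lambda^r$. The test is {\em passed} when all $r$ legs are completed. It {\em fails} as soon as $|y|$ reaches $\Lambda\lambda^r$, where $\Lambda>2$ is chosen below. It also fails if it is entered with $|y|>\lambda^r$. Since $y$ is at a known threshold on entry, this last rule only redirects an edge.

In the rest of this step we measure time in units of $\bar k^{-1/r}$, and constants depend only on $r,b_0,\bar b$. Then $W$ is comparable with $\max_{0\le i<r}|y^{(i)}|^{1/(r-i)}$. If $\chi(\bar k)\le1/2$, then during the test $y^{(r)}$ has the sign of $u$, and $b_0/2\le|y^{(r)}|\le2\bar b$. So the test always ends. If it starts with $W\le\lambda$, Taylor's formula shows, leg by leg, that each leg lasts at most $C\lambda$ and that $W\le C\lambda$. We choose $\Lambda$ so large that the test is passed in this case.

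There is a constant $M\ge C_0$ such that, if $\lambda'\le\lambda$ and $\mathcal T(\lambda')$ starts with $W\le C_0\lambda$, then
\be\label{test}
W\le M\lambda\ \text{ during the test},\qquad W\le M\lambda'\ \text{ at the end if it is passed}.
\ee
The first bound follows by integration up to time $\lambda$, and from (\ref{lk}) afterwards. The second follows from (\ref{lk}) if the test lasts at least $\lambda'$. Otherwise, note that $\dot y$ has at least $r-1$ zeros during a passed test. By Rolle's theorem each of $\dot y,\dots,y^{(r-1)}$ has a zero, and integration gives $|y^{(i)}|\le2\bar b\lambda'^{\,r-i}$ for $0<i<r$.

{\em Step 3: the initial phase.} Fix $\lambda_0$ so small that $(C_0+1)M\lambda_0\le1/2$, that $DM\lambda_0\le c_0M^{-r}/2$, and that (\ref{zero}) gives $\dot V<0$ when $V\ge1/2$ and $|y|\le(C_0M\lambda_0)^r$. For large $\bar k$ we have $\chi(\bar k)\le\min\{1,c_0M^{-r}\}/2$. By (\ref{noise}), at all scales $\lambda\le M\lambda_0$,
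\be\label{coarse}
|d|\le c_0M^{-r}\le c_02^{-r}.
\ee
Let $y_j=j\lambda_0^r/2$, $j\in\mathbb Z$, and start from the center $y_j$ nearest to $y(0)$. For large $\bar k$, $W_{y_j}\le\lambda_0$ initially. As long as $j\ne0$, run $\mathcal R(y_j,\lambda_0,1/2)$ and then move $j$ one step towards $0$. Each routine ends with $W_{y_j}\le\lambda_0/2$, which implies $W_{y_{j\pm1}}\le\lambda_0$. So this phase ends with $W\le\lambda_0$. It keeps $|y|<R+1$ and lasts $O(\bar k^{-1/r})$. Hence, for $\bar k$ at least some $k^\ast$, it keeps $V\le\bar V+1/2$. Its size does not depend on $\eps$. From now on $\bar k\ge k^\ast$ is fixed.

{\em Step 4: the levels.} Let $\lambda_{j+1}=\theta_j\lambda_j$, with $\theta_j\le1/2$ chosen below. After the initial phase the automaton enters level $0$. Level $j<n$ consists of three parts:
\begin{enumerate}
\item run $\mathcal R(0,M\lambda_j,1/M)$;
\item run $\mathcal R(0,\lambda_j,\theta_j)$;
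\item run $\mathcal T(\lambda_{j+1})$; go to level $j+1$ if it is passed, and restart level $j$ otherwise.
\end{enumerate}
Level $n$ repeats part 1 forever. Each level has at most $2N_0+r$ nodes.

Level $j$ always starts with $W\le M\lambda_j$. Indeed, part 1 then ends with $W\le\lambda_j$ by (\ref{coarse}), part 2 keeps $W\le C_0\lambda_j$, and (\ref{test}) covers both outcomes of part 3. Thus $W\le C_0M\lambda_j$ throughout level $j$, and $V\le\bar V+1/2$ for all time. If the automaton stays at level $j$ forever, then (\ref{zero}) gives, with $\kappa=1/m^2$,
\be\label{ult}
|(z,\xi)|\le C\lambda_j^\kappa\qquad\text{for all large }t,
\ee
where $C$ does not depend on $j$, $n$ or the factors $\theta_j$.

In case (i) take $\theta_j=1/2$. In case (ii), (\ref{noise}) and (\ref{ult}) give $|d|\le C'\lambda_j^\kappa$ in part 2 for large $t$, and we take
\[
\theta_j=\min\{1/2,\ (C'\lambda_j^\kappa/c_0)^{1/r}\}.
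\]
In case (iii), $d=0$ and any $\theta_j$ will do. In each case, if the automaton stayed forever at a level $j<n$, then from some time on $|d|\le c_0\theta_j^r$ in part 2. By Proposition \ref{p.routine}(b), every run of part 2 would stop. By (c), a late run would end with $W\le\lambda_{j+1}$, and the test would be passed. This contradiction shows that level $n$ is reached.

By (\ref{ult}), the automaton has accuracy $\eps$ once $\lambda_n\le c\eps^{1/\kappa}$. In case (i) this takes $n=O(\log(1/\eps))$. In case (ii), $\lambda_{j+1}\le\lambda_j^{1+\kappa/(2r)}$ after a fixed number of levels, so $n=O(\log\log(1/\eps))$. In case (iii), $n=1$ suffices.
\end{proof}

\begin{remark}
The result concerns the order of growth in $\eps$. The number $N_0$ given by the proof is very large, and we make no claim of optimality for the switching rate or the settling time. The thresholds are real numbers, and their crossings are assumed to be detected exactly.
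\end{remark}

\section{A lower bound on the number of thresholds}\label{sec.lower}

When $r\ge2$, a switching triggered by $y$ does not change volumes in the state space. We use this to limit the gaps between thresholds.

\begin{lemma}\label{l.gap}
Let $0<\nu\le1$, and let a threshold automaton with values in $[-1,1]$ control
\[
y^{(r)}=u+q(t),\qquad|q|\le\nu\min\{|\xi|,1\}.
\]
Suppose that every solution with $\xi(0)=e_1$ satisfies $|y|<1$ for all large $t$. Then some threshold has modulus in $[c\nu^{2r+4},2]$, where $c>0$ depends only on $r$.
\end{lemma}

\begin{proof}
Suppose that no threshold has modulus in $[\eta,2]$, where $0<\eta<1/2$. It suffices to show that $\eta\ge c\nu^{2r+4}$.

{\em Step 1: a trapped set of positive volume.} Call a pair (node, state) {\em trapped} if every solution starting from it has $|y|<2$ for all time. There is a trapped pair $(s,\xi^0)$ with $|y|=1$. Otherwise, starting from $e_1$, we could drive $|y|$ to $2$, wait with $q=0$ until $|y|=1$, and repeat forever. As $|y^{(r)}|\le2$, these times would tend to infinity, against the hypothesis.

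By (\ref{lk}), all solutions from trapped pairs satisfy $|\xi|\le C_\ast$, with $C_\ast\ge1$ depending only on $r$. Up to the time $1/(2C_\ast)$, the solutions from $(s,\xi^0)$ have $|y|\ge1/2$. During this time there is no transition, and every $q$ with $|q|\le\nu/2$ is allowed. By controllability and linearity, the states reached with these $q$ form a compact set $\Gamma$ with
\be\label{vol}
{\rm vol}\,\Gamma\ge c\nu^r.
\ee
All pairs $(s,\xi)$ with $\xi\in\Gamma$ are trapped, and on $\Gamma$ the output has constant sign and $|y|>\eta$.

From these pairs, apply $q=\nu\,{\rm sat}(\xi_r/C_\ast)$, where sat is the unit saturation. This is allowed, so $|\xi|\le C_\ast$, and in fact $q=\gamma\xi_r$ with $\gamma=\nu/C_\ast$. Let $\Phi_t(\xi)$ be the state at time $t$. Let $\Gamma_t$ be the set of $\xi\in\Gamma$ whose solution does not meet
\[
\Sigma=\{|y|\le\eta,\ \dot y=0\}
\]
during $[0,t]$.

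{\em Step 2: volumes grow until $\Sigma$ is met.} A solution which avoids $\Sigma$ crosses the strip $|y|\le\eta$ monotonically each time it enters it, in alternate directions. It meets no threshold outside the strip. Its control is therefore a fixed function of $y$ and of the number of completed crossings. Integrating backwards, we see that $\Phi_t$ is injective on each part of $\Gamma_t$ where this number is constant.

Each crossing contains a zero of $y$. If $r$ consecutive zeros span an interval of length $\tau$, the error formula for interpolation gives $|y|\le2\tau^r$ on it. But $|y|$ reaches $\eta$ between two zeros, so $\tau\ge(\eta/2)^{1/r}$. Hence there are at most $C(1+t)\eta^{-1/r}$ crossings in $[0,t]$.

Between transitions the vector field has divergence $\gamma$. As in (\ref{var}), a transition multiplies the differential of the flow by $I+\frac{u^+-u^-}{\xi_2}E$, which has determinant one. So $\Phi_t$ is a local diffeomorphism with Jacobian $e^{\gamma t}$ at all points of $\Gamma_t$, except the null set for which $t$ is a transition time. For every measurable set $B$ it follows that
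\be\label{grow}
{\rm vol}\{\xi\in\Gamma_t:\Phi_t(\xi)\in B\}\le C(1+t)\eta^{-1/r}e^{-\gamma t}\,{\rm vol}\,B .
\ee

{\em Step 3: little volume meets $\Sigma$.} Take $B=\{|\xi|\le C_\ast\}$ and let $t\to\infty$ in (\ref{grow}). This shows that almost every solution from $\Gamma$ meets $\Sigma$. If it first does so in $(j\eta,(j+1)\eta]$, then it starts in $\Gamma_{j\eta}$, and at time $j\eta$ it lies in the set $\{|\xi_1|,|\xi_2|\le C\eta,\ |\xi|\le C_\ast\}$. This set has volume at most $C\eta^2$. By (\ref{vol}) and (\ref{grow}),
\[
c\nu^r\le C\eta^{2-1/r}\sum_{j\ge0}(1+j\eta)e^{-\gamma j\eta}\le C\eta^{1-1/r}\gamma^{-2}\le C\eta^{1/2}\nu^{-2}.
\]
Hence $\eta\ge c\nu^{2r+4}$.
\end{proof}

\begin{proposition}\label{p.lower}
In (\ref{plant}), let $b$ depend only on $\mu$, and fix $R,\bar k,L>0$. There is $c>0$ such that, for all small $\eps$, every threshold automaton with values in $[-\bar k,\bar k]$ and accuracy $\eps$ has at least
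\begin{itemize}
\item[(i)] $c\log(1/\eps)$ distinct thresholds, if $\bar q\ge L$;
\item[(ii)] $c\log\log(1/\eps)$ distinct thresholds, if $\bar q\ge L|\xi|$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\mu$ and absorb $b$ into $u$ and $\bar k$. Let $a_0=\min\{R,\bar k,\bar k/L\}$ and $\eps<a\le a_0$. Write $a=\bar k\lambda^r$, $y=a\tilde y$ and $t=\lambda\tau$. Then $d^r\tilde y/d\tau^r=(u+q)/\bar k$, and the new state satisfies $a|\tilde\xi|\le|\xi|$ because $\lambda\le1$. So Lemma \ref{l.gap} applies, with $\nu=\min\{1,L/\bar k\}$ in case (i) and $\nu=La/\bar k$ in case (ii).

For each such $a$ there is thus a threshold with modulus in $[ca,2a]$ in case (i), and in $[ca^{2r+5},2a]$ in case (ii). Starting from $a_0$, let $a_{j+1}$ be one third of the left endpoint of the interval for $a_j$. The intervals are disjoint. Moreover, $\log(1/a_j)\le C(1+j)$ in case (i) and $\log(1/a_j)\le C(2r+5)^j$ in case (ii). Counting the indices with $a_j>\eps$ gives the result.
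\end{proof}

\begin{remark}
For $r=1$ a transition multiplies lengths by $|\dot y^+/\dot y^-|$, which need not be one, and the control can reverse $\dot y$ at a threshold. The argument above then fails, in agreement with the three-node controller of \cite{depersis}.
\end{remark}

\section{Applications}\label{sec.appl}

\subsection{Systems with constant high-frequency gain}

Each node carries at most two thresholds, and the three bounds $\bar q$ below satisfy (A2). Propositions \ref{p.upper} and \ref{p.lower} therefore give the following result, which contains the table in the Introduction.

\begin{corollary}
Let (\ref{plant}) satisfy (A1), with $b$ depending only on $\mu$. Fix $R,L>0$ and a sufficiently large $\bar k$. As $\eps\to0$, the least number of nodes of a threshold automaton with accuracy $\eps$ is
\[
\Theta(1)\ \text{ if }\bar q=0,\qquad
\Theta(\log\log\tfrac1\eps)\ \text{ if }\bar q=L|(z,\xi)|,\qquad
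\Theta(\log\tfrac1\eps)\ \text{ if }\bar q=L .
\]
This holds whether the control values range over $\{-\bar k,0,\bar k\}$ or over $[-\bar k,\bar k]$.
\end{corollary}

\subsection{Systems in output-feedback form}

The output-feedback scheme of \cite[Section 6.3]{depersis} combines the ternary controller with a filter of order $r-1$. It applies to minimum-phase systems whose nonlinearities depend only on the output \cite{mt}. With the linear part in normal form, such a system reads
\be\label{off}
\begin{array}{rcl}
\dot z&=&F(\mu)z+\phi_0(y,\mu),\qquad y=\zeta_1,\\
\dot\zeta_i&=&\zeta_{i+1}+\phi_i(y,\mu),\qquad1\le i\le r-1,\\
\dot\zeta_r&=&H_0(\mu)z+H_1(\mu)\zeta+\phi_r(y,\mu)+b(y,\mu)u .
\end{array}
\ee
For these systems the filter can be removed.

\begin{corollary}
Let the data of (\ref{off}) be smooth, with $F(\mu)$ Hurwitz, $\phi_i(0,\mu)=0$ and $b>0$ for all $\mu\in\mathcal P$. For each $R>0$ and each sufficiently large $\bar k$, accuracy $\eps$ for the state $(z,\zeta)$ is achieved by a threshold automaton with values in $\{-\bar k,0,\bar k\}$ and $O(\log\log(1/\eps))$ nodes.
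\end{corollary}

\begin{proof}
The change of coordinates $\xi_i=y^{(i-1)}$ is a triangular diffeomorphism which fixes the origin and is smooth in $\mu$. It gives $\dot\xi_r=q(z,\xi,\mu)+bu$ with
\[
q=H_0z+H_1\zeta+\sum_{i=1}^r\frac{d^{r-i}}{dt^{r-i}}\phi_i(y,\mu).
\]
This function is smooth and vanishes at the origin. It is a polynomial in $\xi_2,\dots,\xi_r$ of weighted degree at most $r-1$, when $\xi_i$ has weight $i-1$. So $\bar q=\max_\mu|q|$ satisfies (A2) and the condition in Proposition \ref{p.upper}(ii). Finally, (A1) holds with $V=z^TP(\mu)z$, where $F^TP+PF=-I$.
\end{proof}

\section{Conclusion}

Under (A1) and (A2), the order in which the output crosses finitely many levels is enough to stabilize (\ref{plant}) semi-globally and practically with three control values, for every relative degree. For constant gain and fixed amplitude we have found the order of the least number of nodes, and it is the same for all $r\ge2$. Our lower bounds use time-varying perturbations. We do not know whether the doubly logarithmic bound remains necessary when the uncertainty consists only of constant parameters, nor how far (A2) can be relaxed.

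\end{document}
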